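# Deconstructing Admissible Distances: How Many Samples Must a Discriminator See at Once?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Jiao and Tse design Generative Adversarial Networks (GANs) by projecting the data onto the generator family under an *admissible distance*. The resolution constant $c_1$ of that distance governs the factor in front of the oracle error. Their discriminators read one data point at a time. We ask how many points a discriminator must read at once for the principle to cover every family that is agnostically learnable from $n$ samples, and we answer up to universal constants.

- Construction: under total variation, every learner can be turned into a GAN whose discriminators read packs of $k\gtrsim n$ points, with $c_1\lesssim\max(1,n^2/k)$.
- Optimality: this trade-off is tight, however large the training set is. If $k$ is below a constant multiple of $n$, no finite $c_1$ suffices. For every $k$, some family can be handled with packs of $k+1$ points but not with packs of $k$.
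- Wasserstein distance: here no pack size suffices. We give a family in Hilbert space that is agnostically learnable from three samples, and on which the discriminator wins for every admissible distance at every sample size.

## 1 Introduction

A GAN discriminator has to tell different generators apart without telling a generator apart from its own samples. The tension between these requirements was identified in [1] and resolved for several generator families in [3, 18]. Zhu, Jiao and Tse [18] turned the resolution into a general principle, projection under admissible distance, which was developed further for robust statistics in [17]. These works give sufficient conditions for learning. We study the converse. Suppose a family can be learned by *some* algorithm. Is there then an admissible distance that generalizes, and what must its discriminators look like?

The resource that decides the answer is the number of data points a discriminator examines jointly. Such discriminators are used in practice against mode collapse, under the names minibatch discrimination [15] and packing [12]. To our knowledge, the necessary pack size has not previously been related to the sample complexity of the family.

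### 1.1 Main contributions

- **Construction.** We convert an arbitrary total variation learner into a packed GAN (Theorem 1). The bounds do not depend on the sample space or on covering numbers.
- **Optimality.** We prove matching lower bounds (Theorems 2 and 3). They allow the discriminators to depend on the generator, and they persist on countable sample spaces (Theorem 4).
- **Wasserstein distance.** We show that under $W_p$ the principle misses some learnable families altogether (Theorem 5).

Table 1 summarizes the answer. All results are information theoretic and worst case over families.

| Loss | Pack size | Best achievable $c_1$ |
|---|---|---|
| $\mathsf{TV}$ | $k\le an$ | $\infty$ |
| $\mathsf{TV}$ | $k\ge a'n$ | $\asymp\max(1,n^2/k)$ |
| $W_p$ | any | $\infty$, already for $n=3$ |

*Table 1. Families learnable from $n$ samples. Here $a,a'>0$ are universal constants.*

**Organization of paper.** Section 2 formulates the problem. Section 3 treats total variation and Section 4 treats Wasserstein distance. The appendices contain all proofs.

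**Notations.** We identify a generator $g\in\mathcal G$ with its output distribution. The real distribution is $\mathbb P$, and $OPT=\inf_{g\in\mathcal G}L(g,\mathbb P)$, where the loss $L$ is $\mathsf{TV}$ or $W_p$. We write $\mathbb P^k$ for the $k$-fold product and $\mathbb P^kf$ for the integral of $f$ under it. Throughout, $n$ is the sample size of a learner, $m$ is the size of the GAN's training set, and $k$ is the pack size. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

## 2 Formulation of packed GANs

### 2.1 Learnability and admissible distances

**Definition 1.** Let $C\ge1$ and $\epsilon\ge0$. A family $\mathcal G$ is *$(C,\epsilon,n)$-learnable* if there is an algorithm $\mathcal A$ such that, for every $\mathbb P$, with probability at least $0.9$ over $X\sim\mathbb P^n$,
$$L(\mathcal A(X),\mathbb P)\le C\cdot OPT+\epsilon .$$

**Definition 2** (Admissible distance [18]). A real-valued function $L'$ is *admissible* with parameters $c_1>0$ and $c_2\ge0$ if, for all $g,h\in\mathcal G$ and all $\mathbb P,\mathbb Q$,
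$$c_1\big(L'(g,h)-L'(h,h)\big)\ge L(g,h)-c_2, \tag{1}$$
$$|L'(g,\mathbb P)-L'(g,\mathbb Q)|\le L(\mathbb P,\mathbb Q). \tag{2}$$

Given $m$ samples from $\mathbb P$, the GAN minimizes a training loss $\hat L'_m(g)$. In [18] this is $L'(g,\cdot)$ evaluated at the empirical distribution. Put
$$\xi_m=\sup_{g\in\mathcal G}|\hat L'_m(g)-L'(g,\mathbb P)|,$$
which is the smallest valid choice of the term $L''$ in [18]. By [18, Theorem 1], a minimizer $\hat g$ satisfies
$$L(\hat g,\mathbb P)\le(1+2c_1)\,OPT+c_2+2c_1\xi_m. \tag{3}$$
We therefore judge $L'$ by $c_1$ and by the *residual error*
$$\Delta_m=c_2+2c_1\sup_{\mathbb P\in\mathcal G}\mathbb E\,\xi_m .$$
If $\Delta_m$ stays large, then either $L'$ fails to resolve the generators, or the discriminator wins against data that come exactly from a generator.

### 2.2 Packed discriminators

**Definition 3.** A distance $L'$ is *$k$-packed* if
$$L'(g,\mathbb P)=\sup_{f\in\mathcal F_g}\mathbb P^kf,$$
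where each $f\in\mathcal F_g$ is a function of $k$ points that changes by at most $1/k$ when one point is changed. For $m\ge k$, its training loss is $\hat L'_m(g)=\sup_{f\in\mathcal F_g}U_mf$. Here $U_mf$ is the average of $f$ over all ordered $k$-tuples of data points with distinct indices.

Terms that depend only on $g$, such as $-g^kf$, can be absorbed into $f$. For $L=\mathsf{TV}$, the distances in Theorems 2–4 of [18], including the Tukey median, are all $1$-packed. For this loss a $k$-packed distance satisfies (2) automatically, and if it is admissible then
$$\mathbb E\,\mathsf{TV}(\hat g,\mathbb P)\le(1+6c_1)\,OPT+\Delta_m . \tag{4}$$
Appendix B.1 verifies (3) and (4) in this setting.

**Remark 1.** The bound $1/k$ only fixes the scale. Uniformly bounded discriminators meet it after division by a constant, which changes $c_1$ but not $\Delta_m$. Forming packs with replacement, that is, using the empirical distribution itself, changes $\Delta_m$ by at most $c_1(k-1)/m$.

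**Remark 2.** Our lower bounds concern $\Delta_m$ rather than the location of the minimizer. This is the meaningful target, because a memorizing discriminator can encode any symmetric estimator $\mathcal A$ with values in $\mathcal G$. Let $\mathcal F_g$ consist of the indicators of those $m$-point sets on which $\mathcal A$ does not return $g$. On data without ties, the minimizer is the output of $\mathcal A$, although the discriminator has done nothing but memorize.

## 3 Generalization under total variation

### 3.1 From learners to discriminators

**Theorem 1.** *There is a universal constant $b$ with the following property. Let $\mathcal G$ be $(C,\epsilon,n)$-learnable under $\mathsf{TV}$, and let $k\ge bn$. Then there is a single discriminator family $\mathcal F$ such that*
$$L'(g,\mathbb P)=\sup_{f\in\mathcal F}|\mathbb P^kf-g^kf|$$
*is $k$-packed and admissible, with*
$$c_1=2bC\max\Big(1,\frac{n^2}{k}\Big),\qquad 
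\Delta_m\le6\Big(\epsilon+\frac{bC}{\sqrt k}+2e^{-k^2/(bn^2)}\Big)\quad\text{for all }m\ge k .$$

The proof is in Appendix B.2. The discriminator attached to $g$ runs the learner on subsamples of the pack and reports how far the outputs are from $g$. It is made insensitive to individual points by letting two opposing players delete points at a price.

**Remark 3.** Stability under deletion is the idea behind resilience [16, 17], and the two-player smoothing follows Lasry and Lions [9]. The closest result to our deletion lemma is due to Blanc and Valiant [6], who show that subsampling from $O(n^4)$ points neutralizes adaptive deletions at a fixed rate. Theorem 1 needs all deletion rates at once, and packs as small as $O(n)$. Our proof uses the conditioning argument familiar from correlation rounding [14] and finite de Finetti theorems [5].

### 3.2 Discriminator winning for small packs

Theorem 1 says nothing for $k\ll n$. One might hope that small packs can be compensated by a large $c_1$ or by more data. They cannot.

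**Theorem 2.** *For every $k\ge1$ there is a family that is $(10,0,n)$-learnable under $\mathsf{TV}$ with $n\lesssim k$, and for which:*

1. *every $k$-packed admissible distance has $\Delta_m\ge1$ for all $m\ge k$, whatever its constant $c_1$;*
2. *some $(k+1)$-packed admissible distance has $c_1=2(k+1)$ and $\Delta_m\le4\sqrt{(k+1)/m}$.*

Since $\mathsf{TV}\le1$, the first statement makes (4) vacuous at every sample size. The proof, in Appendices B.3 and B.4, also locates the failure. If $L'(h,h)=0$ for all $h$, then the supremum over $h$ of $\mathbb E(\hat L'_m(h))_+$, with data drawn from $h$ itself, is at least $(1-c_2)/c_1$.

The generators are built so that $k+1$ typical points spell out the whole generator. Yet any $k$ points look like a sample from a mixture of populations that cannot be distinguished from a different generator.

**Remark 4.** Livni and Mansour [13] separate $(k+1)$-ary from $k$-ary discriminators as two-sample tests. They fix a class of finite VC-type dimension and find two distributions that it confuses. In Theorem 2 the generator family is fixed first and is learnable from $O(k)$ samples. The discriminators may then be tailored to each generator, with no restriction on their dimension.

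### 3.3 The optimality of the trade-off

**Theorem 3.** *For every integer $K\ge64$ there is a family that is $(10,0,n)$-learnable under $\mathsf{TV}$ with $n\lesssim\sqrt K$, and for which every $k$-packed admissible distance satisfies*
$$\Delta_m\ge1-\frac{c_1(k-1)}{4K}\qquad\text{for all }m\ge k\ge1 .$$

Let $c^*(n,k)$ be the infimum of all $c$ with the following property: every $(10,0,n)$-learnable family has a $k$-packed admissible distance with $c_1\le c$ and with $\Delta_m\le1/2$ for some $m\ge k$.

**Corollary 1.** *There are universal constants $0<a<a'$ such that*
$$c^*(n,k)=\infty\quad\text{if }k\le an,\qquad c^*(n,k)\asymp\max(1,n^2/k)\quad\text{if }k\ge a'n .$$

Both statements are proved in Appendix B.5. They have three consequences for GAN design.

1. Packs of order $n$ are necessary and sufficient for the principle to give a nontrivial guarantee.
2. Packs of order $n^2$ are necessary and sufficient for it to keep the learner's approximation factor up to a constant.
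3. More training data does not substitute for larger packs.

The families above have no dominating measure. The next result, proved in Appendix B.6, shows that this is not the source of the difficulty.

**Theorem 4.** *The lower bounds in Theorem 2(1) and Theorem 3 also hold for families on a countable sample space that are $(123,\epsilon,O(n/\epsilon^3))$-learnable for every $\epsilon\in(0,1]$, with $n$ as in those theorems.*

**Remark 5.** Our construction combines several known devices. Samples that name their own distribution appear in [4]. Decoding candidates from subsamples and then selecting among them is sample compression [2]. We hide the name by additive secret sharing [8]. Birthday arguments with random supports appear in [18, Theorem 7], and in [6], where they give a nearly quadratic gap between oblivious and adaptive deletions for support size estimation. The additional step here is to make the shared secret a description of all the shares. This yields lower bounds on $k$ that hold for every $m$.

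## 4 Generalization under Wasserstein distance

By Theorem 1, projection under admissible distance captures every learnable family under total variation. Under Wasserstein distance it does not, even if $L'$ is an arbitrary functional.

**Theorem 5.** *Let the sample space be the unit ball of $\ell_2$, and let $1\le p<\infty$. There is a countable family of finitely supported generators that is $(200,0,3)$-learnable under $W_p$, and for which every admissible distance has $\Delta_m\ge\sqrt2$ for all $m$.*

The proof is in Appendix B.7. About the training loss, it uses only that moving every data point by at most $\delta$ changes the loss by at most $\delta$. It therefore also covers Lipschitz packed discriminators of every pack size.

**Remark 6.** The proof shows that no estimator can learn this family, at any sample size, if an adversary who sees the data may move each point by an arbitrarily small fixed amount. Adaptive and oblivious adversaries are equivalent up to factors that depend on the domain size [6]. Lechner, Bie and Kamath [10] show that such a dependence is needed for additive contamination, using a family that is not agnostically learnable. Theorem 5 gives a separation for Wasserstein perturbations and an agnostically learnable family.

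## A Definition of Terms and Standard Facts

Sample spaces are standard Borel, and learners and discriminators are measurable. Expectations of uncountable suprema are outer expectations.

An *$r$-uniform hypergraph* is a collection of $r$-subsets, called edges, of a vertex set. A set of vertices is *independent* if it contains no edge.

**Fact 1** (Minimum distance selection [7, Chapter 6]). Suppose we are given $M\ge2$ candidate distributions and $O(\delta^{-2}\log M)$ samples from an arbitrary $\mathbb P$. With probability $0.95$, we can select a candidate whose $\mathsf{TV}$ distance to $\mathbb P$ is at most three times the smallest such distance, plus $\delta$.

**Fact 2** (Hoeffding's variance bound [11, Chapter 1]). For a function $f$ of $k$ points, $\operatorname{Var}(U_mf)\le\frac km\operatorname{Var}(f)$.

We also use convexity and the chain rule for $\mathsf{KL}$, Pinsker's inequality $\mathsf{TV}\le\sqrt{\mathsf{KL}/2}$, and the following identity for a law $\mathbb Q$ with marginals $\mathbb Q_i$:
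$$\mathsf{KL}(\mathbb Q\|\gamma^N)=\mathsf{KL}\Big(\mathbb Q\,\Big\|\bigotimes_i\mathbb Q_i\Big)+\sum_i\mathsf{KL}(\mathbb Q_i\|\gamma). \tag{5}$$

## B Proof of Lemmas and Theorems

### B.1 Proof of (3) and (4)

Fix $h\in\mathcal G$. By (2), $|\hat L'_m(g)-L'(g,h)|\le L(h,\mathbb P)+\xi_m$ for every $g$. Since $\hat g$ minimizes the training loss,
$$L'(\hat g,h)-L'(h,h)\le2L(h,\mathbb P)+2\xi_m.$$
Now (1), the triangle inequality and an infimum over $h$ give (3).

For a packed distance, changing one data point changes $U_mf$ by at most $1/m$. Coupling samples from $\mathbb P$ and $h$ optimally, point by point, gives
$$\mathbb E_{\mathbb P}\xi_m\le\mathbb E_h\xi_m+2\mathsf{TV}(h,\mathbb P).$$
Substituting this into (3) gives (4). ∎

### B.2 Proof of Theorem 1

Put $b_0=10^6$, $b=4b_0$, $\mu=\max(1,n^2/k)$ and $\kappa=bC\mu$. By Definition 1, for every $g\in\mathcal G$ and every $\mathbb Q$,
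$$\mathbb Q^n\big(\mathsf{TV}(\mathcal A,g)\le2C\,\mathsf{TV}(\mathbb Q,g)+\epsilon\big)\ge0.9. \tag{6}$$

Take a pack $x=(x_1,\dots,x_k)$ and a set $I\subseteq[k]$. Run $\mathcal A$ on a uniformly random ordered $n$-tuple of points with distinct indices in $I$. If $|I|<n$, output a fixed distribution instead. Let $e_g(x,I)$ be the smallest $R$ such that the output is within $R$ of $g$ with probability at least $3/5$. Two events of probability at least $3/5$ intersect, so the triangle inequality gives
$$|e_g(x,I)-\mathsf{TV}(g,h)|\le e_h(x,I). \tag{7}$$
Write $d(I)=1-|I|/k$ for the deleted fraction.

#### B.2.1 Stability under deletion

**Lemma 1.** *Let $\eta,\lambda>0$ satisfy $n^2(\eta+\lambda/k)\le k/b_0$, and let $X\sim g^k$. With probability at least $1-e^{-\lambda}$, every $I$ with $d(I)\le\eta$ satisfies*
$$e_g(X,I)\le R:=\epsilon+b_0C\big(\sqrt\mu\,\eta+\sqrt{\lambda/k}\big).$$

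*Proof.* We may assume $R<1$, which forces $|I|\ge n$. Suppose a violating set exists with probability greater than $e^{-\lambda}$.

Condition $X$ on this event, and choose $I$ uniformly among the violating sets. Let $B_i$ be independent fair bits for $i\in I$, and let $B_i=0$ otherwise. Call point $i$ *kept* if $B_i=1$. The sequence $W_i=(X_i,B_i)$ is exchangeable.

Let $\mathsf u$ be the law of a fair bit and $\gamma=g\otimes\mathsf u$. The conditioning costs at most $\lambda$ in relative entropy. Given $(X,I)$, each index outside $I$ costs $\ln2\le1$. By convexity and exchangeability,
$$\mathsf{KL}\big(\mathrm{law}(X_1^k,B_1^t)\,\|\,g^k\otimes\mathsf u^t\big)\le\lambda+t\eta\qquad(0\le t\le k). \tag{8}$$

*Step 1: a nearly independent block.* Let $\Pi_t$ be the conditional law of $W_{t+1}$ given $W_1^t$. By exchangeability it is also the conditional law of every later $W_i$. Hence $(\Pi_t)$ is a martingale, and $a_t=\mathbb E\,\mathsf{KL}(\Pi_t\|\gamma)$ is nondecreasing.

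Put $\alpha=\eta+\lambda/k$. By (8), $\sum_{t<k}a_t\le k\alpha$, so $a_t\le2\alpha$ for $t\le k/2$.

Let $N=40n$ and $T=\lceil200N^2\alpha\rceil$. The hypothesis and $k\ge bn$ give $T+N\le k/2$. By (5) and the chain rule,
$$\mathbb E\,\mathsf{KL}\big(\mathrm{law}(W_{t+1}^{t+N}\mid W_1^t)\,\|\,\Pi_t^N\big)=\sum_{i=0}^{N-1}(a_{t+i}-a_t).$$
The sum of the right side over $0\le t<T$ telescopes to at most $\sum_{i<N}2i\alpha\le N^2\alpha$. Fix $t<T$ for which the right side is at most $1/200$. By Pinsker's inequality, the conditional law of the block $W_{t+1}^{t+N}$ is within $1/20$ of $\Pi_t^N$ in expected total variation.

*Step 2: kept points have a law close to $g$.* Let $\mathbb P_t$ be the first marginal of $\Pi_t$. The chain rule, (5) and (8) give
$$(k-t)\,\mathbb E\,\mathsf{KL}(\mathbb P_t\|g)\le\lambda+t\eta.$$
Since $t\le200N^2\alpha$ and $n^2\eta\le k/b_0$, we have $t\eta\le320000\,n^2\eta^2+\lambda$. Therefore
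$$\mathbb E\,\mathsf{TV}(\mathbb P_t,g)\le\sqrt{2\lambda/k}+566\sqrt\mu\,\eta .$$

Let $p_t=\Pi_t(B=1)$, and let $\mathbb Q_t$ be the law of the point under $\Pi_t$ given $B=1$. Given $(X,I,B_1^t)$, the next bit equals $1$ with probability at most $1/2$. Thus $2p_t\mathbb Q_t\le\mathbb P_t$, which implies $\mathsf{TV}(\mathbb Q_t,\mathbb P_t)\le1-2p_t$. Also $\mathbb E(1-2p_t)\le\eta$.

The nonnegative variable $\mathsf{TV}(\mathbb P_t,g)+1-2p_t$ therefore has mean at most
$$\zeta:=600\big(\sqrt\mu\,\eta+\sqrt{\lambda/k}\big).$$
With probability at least $0.95$ it is at most $20\zeta$, and $20\zeta<1/2$ because $R<1$. On that event, $p_t\ge1/4$ and $\mathsf{TV}(\mathbb Q_t,g)\le20\zeta$.

*Step 3: contradiction.* Say that the block *succeeds* if it has at least $n$ kept points and $\mathcal A$, run on the first $n$ of them, lands within $R$ of $g$.

Suppose the event from Step 2 holds. A block with law $\Pi_t^N$ has at least $n$ kept points with probability at least $0.98$, by Chernoff's bound. Given the bits, the kept points are i.i.d. from $\mathbb Q_t$. Since $40C\zeta+\epsilon\le R$, (6) applies. Hence the actual block succeeds with probability at least
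$$1-0.05-0.05-0.02-0.1=0.78 .$$

On the other hand, permuting the indices uniformly at random does not change the law of $W$. Condition on $(X,I)$ before this permutation. The first $n$ kept points of the block, when they exist, form a uniformly random ordered $n$-tuple from $I$. Since $e_g(X,I)>R$, the block succeeds with probability at most $3/5$. This is a contradiction. ∎

#### B.2.2 All deletion rates at once

Define
$$\sigma_g(x)=\max_{I\subseteq[k]}\big[e_g(x,I)-\kappa\,d(I)\big]\in[0,1].$$

**Lemma 2.** *For every $g\in\mathcal G$,*
$$g^k\sigma_g\le\bar\sigma:=\epsilon+bC/\sqrt k+2e^{-k^2/(bn^2)}.$$

*Proof.* Let $\Lambda=k^2/(bn^2)\ge1$ and fix $\lambda\in[1,\Lambda]$. Put $\eta_1=(\mu k)^{-1/2}$, so that $1/k\le\eta_1\le1/n$.

For each integer $j\ge0$ with $j\eta_1\le1/\kappa$, apply Lemma 1 with parameters $(j+1)\eta_1$ and $\lambda+j$. Its hypothesis holds because
$$n^2\Big((j+1)\eta_1+\frac{\lambda+j}{k}\Big)\le\frac{2n^2}{\kappa}+n+\frac kb\le\frac{4k}{b}=\frac k{b_0}.$$
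All these conclusions hold together with probability at least $1-2e^{-\lambda}$.

Sets with $d(I)>1/\kappa$ contribute a negative value to the maximum defining $\sigma_g$. For any other set, take $j=\lfloor d(I)/\eta_1\rfloor$. Then
$$e_g(X,I)\le\epsilon+\frac{2b_0C(j+\sqrt\lambda)}{\sqrt k},\qquad \kappa\,d(I)\ge\frac{bCj}{\sqrt k}.$$
Hence
$$g^k\big(\sigma_g>\epsilon+2b_0C\sqrt{\lambda/k}\big)\le2e^{-\lambda}\qquad(1\le\lambda\le\Lambda).$$
Integrating this tail, and using $\sigma_g\le1$ beyond $\lambda=\Lambda$, proves the lemma. ∎

#### B.2.3 The discriminators

Define
$$\psi_g(x)=\min_{I\subseteq[k]}\ \max_{J\subseteq I}\ \big[e_g(x,J)-\kappa\,d(J)+2\kappa\,d(I)\big].$$
If $x_i$ is changed, the minimizing player can remove $i$ from $I$ at a cost of at most $2\kappa/k$. Thus $f_g=\psi_g/(2\kappa)$ meets the requirement of Definition 3.

We claim that, for all $g,h\in\mathcal G$ and all $x$,
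$$|\psi_g(x)-\mathsf{TV}(g,h)|\le\sigma_h(x). \tag{9}$$
For the upper bound, take $I=[k]$ and use (7). For the lower bound, take $J=I$. By (7), the bracket is then at least
$$\mathsf{TV}(g,h)-e_h(x,I)+\kappa\,d(I)\ge\mathsf{TV}(g,h)-\sigma_h(x).$$

Let $\mathcal F=\{f_g:g\in\mathcal G\}$. Then $L'(h,h)=0$, and (9) with Lemma 2 gives
$$2\kappa L'(g,h)\ge h^k\psi_g-g^k\psi_g\ge\mathsf{TV}(g,h)-2\bar\sigma .$$
So (1) holds with $c_1=2\kappa$ and $c_2=2\bar\sigma$. For data drawn from $h\in\mathcal G$, (9) also gives
$$c_1\xi_m\le\sup_g|U_m\psi_g-h^k\psi_g|\le U_m\sigma_h+\bar\sigma .$$
The right side has mean at most $2\bar\sigma$. Therefore $\Delta_m\le6\bar\sigma$. ∎

### B.3 Self-describing generators

Fix integers $k\ge1$ and $s\ge r\ge2$. Suppose that for each $q$ in an infinite set of positive integers we have an $r$-uniform hypergraph $H$ on a finite set $V$, and a random independent set $S$ with $|S|\ge q$. We require three properties.

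- **(H1)** Every set with more than half of the vertices contains an edge.
- **(H2)** Draw $s$ i.i.d. pairs, each consisting of a uniform vertex and a possible mark. The mark is present with probability at least $0.9$ and may depend on the vertex. Then the marked vertices contain an edge with probability at least $0.99$.
- **(H3)** There is a coupling of $k$ i.i.d. uniform vertices of $V$ with $k$ vertices that, given $S$, are i.i.d. uniform in $S$, under which the expected fraction of differing positions is at most $\rho_q$.

**The generators.** Fix $q$. A *string* is an element of $\{0,1\}^{\mathbb N}$, and strings are added bitwise modulo two. A *table* $T$ assigns a string $T(e)$ to each $r$-subset $e$ of $V$. Let $\Omega$ be the space of pairs $(v,T)$, and let $\mathbb U$ be its uniform distribution.

A *letter* $z=(z_v)_{v\in V}$ consists of one table per vertex. Let $\nu_z$ be uniform on the $|V|$ points $(v,z_v)$. A *word* $w=z^1\cdots z^j$, with $j\ge0$, defines
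$$g_w=\nu_{z^1}\otimes\cdots\otimes\nu_{z^j}\otimes\mathbb U\otimes\mathbb U\otimes\cdots\quad\text{on }\Omega^{\mathbb N}.$$

A word contains finitely many strings. For $j\ge1$, define the string $\mathrm{code}(w)$ as follows. Write $j$ ones and a zero. Then write the first bits of all strings of $w$ in a fixed order, then their second bits, and so on, writing each of these bits twice. This encoding has three properties:

- it is injective;
- a uniform string is almost surely not a codeword;
- given $j$, bit $t$ of $\mathrm{code}(w)$ depends only on bits in positions before $t$ of the strings of $w$.

The empty word is *legal*. A nonempty word $w$ with last letter $z$ is *legal* if the $r$-sets $e$ satisfying
$$\sum_{v\in e}z_v(e)=\mathrm{code}(w) \tag{10}$$
form a relabelled copy of $H$, and the sum is not a codeword for any other $e$.

The family $\mathcal G$ consists of all $g_w$ with $w$ legal, over all $q$. Different values of $q$ use disjoint components of the sample space.

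**The decoder.** Take $r$ points in the same component. Call a coordinate *readable* if its entries $(v_i,T_i)$ have distinct vertices and $\sum_iT_i(\{v_1,\dots,v_r\})$ is a codeword.

The decoder $D$ returns $g_\emptyset$ if no coordinate is readable. It returns $g_w$ if there is a last readable coordinate and that coordinate carries the code of a legal word $w$. On all other inputs it returns a fixed generator.

For $r$ independent draws from $g_w$, almost surely no coordinate after position $|w|$ is readable. So $D$ almost surely returns $g_w$ if $w$ is empty, or if the vertices in coordinate $|w|$ form an edge of the copy of $H$ in (10).

**Lemma 3.** *The family $\mathcal G$ is $(10,0,n)$-learnable with $n\lesssim s$.*

*Proof.* We first show that distinct generators are at distance at least $1/2$. Different components, or words of different lengths, give mutually singular distributions.

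Suppose $w,w'$ have the same positive length and $\mathsf{TV}(g_w,g_{w'})<1/2$. Their last letters then agree on more than half of the vertices. By (H1), they agree on some $e$ satisfying (10) for $w$. Legality of $w'$ forces $\mathrm{code}(w')=\mathrm{code}(w)$, so $w=w'$.

The learner draws $s$ points and applies $D$ to every $r$-subset, producing at most $2^s$ candidates. It then applies Fact 1 with $\delta=1/20$ and fresh data.

If $OPT\ge1/10$, any output is acceptable. Otherwise there is a unique $g_w$ at distance less than $1/10$ from $\mathbb P$, and it attains $OPT$. Couple each data point optimally with a draw from $g_w$, and mark the draw if the two agree. By (H2), $g_w$ is a candidate with probability at least $0.99$.

Thus, with probability at least $0.9$, the selected generator is within $0.3+0.05+0.1<1/2$ of $g_w$. It therefore equals $g_w$. ∎

**Lemma 4.** *Let $L'$ be $k$-packed and admissible for $\mathcal G$, and let $m\ge k$. Put*
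$$\beta=\sup_{h\in\mathcal G}\mathbb E_h\big(\hat L'_m(h)-L'(h,h)\big)_+ .$$
*Then $\Delta_m\ge c_2+c_1\beta\ge1-c_1\liminf_q\rho_q$.*

*Proof.* The first inequality is immediate. For the second, fix $q$ and a legal word $w$, and put $h=g_w$.

*Step 1: a random legal extension.* Draw a uniform permutation $\pi$ of $V$. We build a letter $z$ one bit position at a time.

At position $t$, bit $t$ of $\mathrm{code}(wz)$ is already determined. For every edge $e$ of $\pi H$, draw the $t$-th bits of $(z_v(e))_{v\in e}$ uniformly, subject to their sum being that bit. Draw all other bits in position $t$ uniformly. Given the earlier positions, all these draws are independent.

Equation (10) then holds for $wz$ on every edge of $\pi H$. On every other $r$-set the sum is a uniform string. So $wz$ is almost surely legal.

An independent set of $\pi H$ omits a vertex of every edge. Hence, given $\pi$, the tables of its vertices are i.i.d. uniform.

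*Step 2: populations that look like $h$.* Draw $S$ independently of $(\pi,z)$. Obtain $\mathbb Q$ from $g_{wz}$ by replacing $\nu_z$ with the uniform law on $\{(v,z_v):v\in\pi S\}$.

Consider $m$ draws from $\mathbb Q$, averaged over $(\pi,z,S)$. Condition on their vertices in coordinate $|w|+1$ being distinct. These vertices are then a uniform tuple of distinct elements of $V$, and by Step 1 their tables are i.i.d. uniform. This is the same conditional law as under $h^m$. Bounding the two collision probabilities gives
$$\mathsf{TV}(\mathbb E\,\mathbb Q^m,h^m)\le m^2/q . \tag{11}$$

*Step 3: the discriminators of $h$ miss an extension.* Choose a measurable function $\phi$ of the data, with values in $[0,1]$, such that $\hat L'_m(h)\le L'(h,h)+\phi$ everywhere and $h^m\phi\le\beta$. This is possible because each discriminator has oscillation at most one.

For fixed $(\pi,z)$ and every $f\in\mathcal F_h$, (H3) gives
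$$g_{wz}^kf\le\mathbb E_S\,\mathbb Q^kf+\rho_q=\mathbb E_S\,\mathbb Q^m(U_mf)+\rho_q\le L'(h,h)+\mathbb E_S\,\mathbb Q^m\phi+\rho_q .$$
The last expression does not depend on $f$. By (11), the average of $\mathbb E_S\mathbb Q^m\phi$ over $(\pi,z)$ is at most $\beta+m^2/q$. Hence some legal extension satisfies
$$L'(g_w,g_{wz})\le L'(g_w,g_w)+\theta,\qquad\theta=\beta+\rho_q+m^2/q . \tag{12}$$

*Step 4: iteration.* Definition 2 allows $L'(g,g)$ to vary with $g$, so we iterate (12) from the empty word. This gives generators $h_0,h_1,\dots$ with $\mathsf{TV}(h_j,h_{j+1})=1$. Put $d_j=L'(h_j,h_j)$. By (1) and (12),
$$1-c_2\le c_1(d_j-d_{j+1}+\theta).$$
By (1) and (2),
$$d_0\le L'(h_J,h_0)+c_2/c_1\le d_J+1+c_2/c_1.$$
Average the first inequality over $j<J$ and let $J\to\infty$. We obtain $1-c_2\le c_1\theta$. Letting $q\to\infty$ finishes the proof. ∎

### B.4 Proof of Theorem 2

Let $r=k+1$ and $s=20r$, and let $q$ range over primes that are sufficiently large in terms of $k$. Take $V=\mathbb F_q^2$. The edges are the $r$-sets not contained in the graph of any polynomial of degree less than $k$. Let $S$ be the graph of a uniformly random such polynomial.

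*(H1).* A set with more than $q^2/2$ vertices contains two with the same first coordinate. Any $r$-subset containing both is an edge.

*(H2).* With probability at least $0.999$, at least $r$ draws are marked. The first $r$ marked vertices are i.i.d. from a law whose atoms have mass at most $10/(9q^2)$. They fail to form an edge only if two coincide or all lie on one of the $q^k$ graphs. This has probability at most
$$r^2/q^2+(10/9)^r/q,$$
which is below $0.009$ for large $q$.

*(H3).* Use the same first coordinates in both tuples. When these are distinct, the values of the random polynomial are i.i.d. uniform, so the second coordinates can be matched too. Thus $\rho_q\le k^2/q$.

Lemmas 3 and 4 now give learnability and statement 1.

For statement 2, let $\mathcal F_g$ contain only the function $\frac1r\mathbf 1\{D\ne g\}$. Under $h^r$, the decoder returns $h$ with probability at least $3/4$. Hence
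$$L'(g,h)-L'(h,h)\ge\frac1{2r}\qquad\text{for }g\ne h,$$
and (1) holds with $c_1=2r$ and $c_2=0$.

Under $h^r$, the decoder almost surely takes values in a finite set. By Fact 2,
$$\mathbb E(r\xi_m)^2\le\sum_g\operatorname{Var}\big(U_m\mathbf 1\{D=g\}\big)\le\frac rm\sum_gh^r(D=g)=\frac rm .$$
Therefore $\Delta_m\le4\sqrt{r/m}$. ∎

### B.5 Proof of Theorem 3 and Corollary 1

Let $r=2$, $s=\lceil64\sqrt K\rceil$ and $V=[K]\times\{0,1\}\times[q]$. Call the first two coordinates of a vertex its *block* and its *side*. Two vertices form an edge if they have the same block and opposite sides. Form $S$ by choosing one side of each block, independently and uniformly.

*(H1).* An independent set uses at most one side of each block.

*(H2).* The unmarked mass is at most $1/10$. So at least $K/2$ blocks have marked mass at least $1/(4K)$ on each side.

Suppose first that the number of draws is Poisson with mean $\lambda=32\sqrt K\le4K$. Each of these sides then receives a marked draw independently, with probability at least $\lambda/(8K)$. The probability that no edge appears is at most
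$$\exp\Big(-\frac K2\cdot\frac{\lambda^2}{64K^2}\Big)=e^{-8}.$$
By Chebyshev's inequality, the Poisson count exceeds $s$ with probability at most $1/\lambda\le1/256$. This proves (H2).

*(H3).* Draw $k$ uniform vertices. In each visited block, let $S$ use the side of the first visit. Choose the other sides by fair coins. Then $S$ has the required law and is independent of the blocks and third coordinates of the draws.

Obtain the second tuple by moving each vertex to the side used by $S$. Vertex $i$ moves with probability at most $(i-1)/(2K)$. Thus $\rho_q\le(k-1)/(4K)$.

The family does not depend on $k$, and Lemmas 3 and 4 prove Theorem 3.

For Corollary 1, Theorem 2 gives the infinite regime, and Theorem 1 gives the upper bound when $a'$ is large enough. Once $n$ exceeds a universal constant, Theorem 3 with $K\asymp n^2$ gives $c^*(n,k)\gtrsim n^2/k$.

Finally, a family of two point masses is $(10,0,1)$-learnable. Adding (1) in both directions and using (2) gives $c_1\ge1-c_2$ for this family. Hence $c^*(n,k)\ge1/2$, which covers the remaining cases. ∎

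### B.6 Proof of Theorem 4

In component $q$, keep only the first $q$ coordinates and the words of length at most $q$. Use only values $q\ge2$ with $2^sq^22^{-4q}\le0.01$.

Choose $10q=t_1<t_2<\cdots$ so that the first $t_{\ell+1}$ bits of $\mathrm{code}(w)$ determine $|w|$ and the first $t_\ell$ bits of every string of $w$. Let $\mathsf T$ be the following channel. It draws a *depth* $\ell\ge1$ with probability $2^{-\ell}$, and outputs $\ell$ together with the input point, with all strings cut to $t_\ell$ bits. The family $\{\mathsf Tg_w\}$ lives on a countable set.

*Lower bound.* Steps 1–3 of Lemma 4 remain valid after applying $\mathsf T$ to every distribution. Indeed, (11) is preserved by data processing, and the coupling in (H3) can use the same depths on both sides.

In Step 4, consecutive generators are at distance at least $1-2^{-t_1}$, and we stop at $J=q$. This gives
$$1-2^{-10q}-c_2\le c_1\theta+(c_1+c_2)/q .$$
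The limit $q\to\infty$ is unchanged.

*Learnability.* On $r$ points of equal depth, the decoder now takes the last coordinate whose sum is a prefix of a codeword. It returns $\mathsf Tg_{w'}$ for some legal $w'$ whose code has that prefix, with the same defaults as before. A uniform string of length at least $10q$ is such a prefix with probability at most $q2^{-4q}$.

Put $\eta=OPT+\epsilon/200$. If $\eta>1/40$, any output is acceptable. Otherwise choose $w$ with $\mathsf{TV}(\mathbb P,\mathsf Tg_w)\le\eta$, and choose $\ell\ge2$ with $10\eta\le2^{-\ell}<20\eta$.

Couple $O(s/\epsilon)$ data points optimally with draws from $\mathsf Tg_w$. With probability $0.99$, at least $s$ of these draws have depth $\ell$; consider the first $s$. Given its depth, each agrees with its data point with probability at least $0.9$. By (H2), the agreeing draws contain an edge with probability $0.99$. By a union bound, with probability $0.99$ no $r$ of these $s$ draws produce a codeword prefix in a coordinate after $|w|$.

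On these events, some decoded word has the same length as $w$ and agrees with it in the first $t_{\ell-1}$ bits of every string. Its generator is within $2^{1-\ell}<40\eta$ of $\mathsf Tg_w$, and hence within $41\eta$ of $\mathbb P$.

Apply Fact 1 with $\delta=\epsilon/4$ to all $2^{O(s/\epsilon)}$ decoded candidates. This uses $O(s/\epsilon^3)$ samples. With probability at least $0.9$, the error is at most $123\eta+\epsilon/4\le123\,OPT+\epsilon$. ∎

### B.7 Proof of Theorem 5

*The family.* For each $q\ge1$, let $N=100q^2$, and let $\mathcal T$ be the collection of $q$-subsets of $[N]$. We view $w\in\mathbb F_2^{\mathcal T}$ also as a subcollection of $\mathcal T$, of size $|w|$. Choose unit vectors $x_{i,w}$, for $i\in[N]$, with
$$\langle x_{i,w},x_{i',w'}\rangle=\begin{cases}2^{-|w+w'|/q}&\text{if }i=i'\text{ and every set in }w+w'\text{ contains }i,\\0&\text{otherwise.}\end{cases}$$
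Such vectors exist because this matrix is positive semidefinite. It is the entrywise product of the indicator of an equivalence relation and the kernel $2^{-|w+w'|/q}$. That kernel is a tensor power of a positive semidefinite $2\times2$ matrix.

Place different values of $q$ in orthogonal subspaces. Let $g_w$ be uniform on $\{x_{i,w}:i\in[N]\}$.

*The learner.* Round each of three data points to a vector $x_{i,w}$ within distance $1/2$, using a fixed rule. Return the generator indexed by the coordinatewise majority of the three resulting vectors $w$. If rounding fails or the components differ, return any generator.

Suppose $W_p(\mathbb P,g_w)<1/100$. Couple the data points $Y_1,Y_2,Y_3$, independently, with draws $x_{i_j,w}$ so that $\|Y_j-x_{i_j,w}\|\le1/2$ with probability at least $0.98$.

On this event, the rounded point has inner product at least $1/2$ with $x_{i_j,w}$. It therefore equals $x_{i_j,w+z_j}$, where $z_j$ consists of at most $q$ sets, all containing $i_j$. Off this event, put $z_j=0$.

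The sets in $z_j$ cover at most $q^2$ elements of $[N]$. For $j'\ne j$, the collections $z_j$ and $z_{j'}$ can share a set only if $i_{j'}$ is one of those elements. Since $i_{j'}$ is uniform and independent of $z_j$, this has probability at most $1/100$.

So the majority equals $w$ with probability at least $1-0.06-0.03=0.91$. In particular, at most one generator is at distance less than $1/100$ from $\mathbb P$. If $OPT<1/100$, the error thus equals $OPT$ with probability at least $0.91$. If $OPT\ge1/100$, every output has error at most $2\le200\,OPT$.

*The lower bound.* Fix $m$ and take $q\ge m$. Draw $w$ and $i_1,\dots,i_m$ independently and uniformly. Choose $t\in\mathcal T$ containing all the $i_j$, as a function of these indices only, and put $w'=w+\{t\}$.

Then $w'$ is also uniform and independent of the indices. Hence $X_j=x_{i_j,w}$ is an i.i.d. sample from $g_w$ given $w$, and $X'_j=x_{i_j,w'}$ is an i.i.d. sample from $g_{w'}$ given $w'$. The two samples are close:
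$$\|X_j-X'_j\|^2=2-2^{1-1/q}\le2/q .$$
The two generators are far apart. Every atom $x_{i,w}$ with $i\notin t$ is orthogonal to every atom of $g_{w'}$, so
$$W_p(g_w,g_{w'})\ge\sqrt2\,(1-q/N).$$

Let $\xi_m$ and $\xi'_m$ be the deviations of the two samples from their own generators. For every $g\in\mathcal G$,
$$|L'(g,g_w)-L'(g,g_{w'})|\le\xi_m+\xi'_m+\sqrt{2/q}.$$
Adding (1) for the pairs $(g_w,g_{w'})$ and $(g_{w'},g_w)$ gives
$$W_p(g_w,g_{w'})\le c_2+c_1\big(\xi_m+\xi'_m+\sqrt{2/q}\big).$$
Taking expectations,
$$\sqrt2\Big(1-\frac1{100q}\Big)\le\Delta_m+c_1\sqrt{2/q}.$$
Letting $q\to\infty$ yields $\Delta_m\ge\sqrt2$. ∎
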